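# Rational rings in the spectrum of sparse neural networks with strong inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random network obeying Dale's law, with inhibitory synapses $g$ times stronger than excitatory ones. For dense connectivity and large $g$, the bulk eigenvalues have two orders of magnitude, $1$ and $g$. We ask which orders occur when the mean number of connections is finite, letting the network size tend to infinity first and $g$ afterwards. If neurons receive on average at least 3.2 inhibitory inputs, we prove that for every rational $\alpha<1$, including negative values, a positive fraction of the eigenvalues lies in a ring of radius $g^\alpha$. Under a stronger explicit condition on the mean degrees, which remain finite, the limiting law of the exponents of the nonzero eigenvalues is carried entirely by the rationals. Its distribution function is then a complete devil's staircase.

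---

The eigenvalues of the coupling matrix set the time scales of a neural network near a fixed point. Dale's law divides the columns of this matrix into two populations, and inhibitory synapses are commonly modeled as the stronger ones. One would expect two well separated synaptic strengths to produce two groups of eigenvalues.

This is the case for dense matrices. In the model of Rajan and Abbott [1], with column variances $1/N$ and $g^2/N$ in proportions $f$ and $1-f$, the spectral mass $m$ outside a circle $|z|^2=t$ of the bulk solves
$$\frac f{t+m}+\frac{(1-f)g^2}{t+g^2m}=1 .$$
The law of the exponent $\log|z|/\log g$ therefore tends to $f\delta_0+(1-f)\delta_1$.

Rouault and Druckmann [2] studied the sparse version of this model and approximated its density by replacing the cavity variances with their means. The full cavity equations for sparse non-Hermitian matrices are described in [3,4]. For one population with unit weights, Sah, Sahasrabudhe and Sawhney proved that a limiting spectrum exists [5], and Coste and Zhu determined its outer radius [6]. These theorems do not describe how the eigenvalues are arranged inside the disc. Here we show that, for the sparse two-population matrix with enough inhibitory connections, two synaptic strengths produce infinitely many spectral scales.

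We use the model of [2]. There are $\lfloor fN\rfloor$ excitatory neurons (type $E$), with $0<f<1$, and the others are inhibitory (type $I$). A neuron $u$ of type $\tau$ connects to each neuron $v$ independently with probability $\mu_\tau/N$, where $\mu_\tau>0$ is fixed. A synapse $u\to v$ gives $J_{vu}=w_\tau$, with $w_E=1$, $w_I=-g$ and $g>1$. The mean numbers of inputs are
$$d_E=f\mu_E,\qquad d_I=(1-f)\mu_I,\qquad d=d_E+d_I .$$
We write $\mu_{\min}$ and $\mu_{\max}$ for the smaller and the larger of $\mu_E,\mu_I$.

**Theorem.** *Assume $d>1$.*

*(a) For each $g$, the eigenvalue distribution of $J$ converges weakly in probability, as $N\to\infty$, to a rotation invariant law $\rho_g$. As $g\to\infty$, the law of $\log|z|/\log g$ under $\rho_g$ converges to a law $\nu$ on $[-\infty,1]$. For all $g$, all real $\alpha$ and all $K>1$,*
$$\rho_g(\{0\})=\nu(\{-\infty\}),\qquad \rho_g\big(g^\alpha/K\le|z|\le Kg^\alpha\big)\ge\nu(\{\alpha\})-\frac{2d}{\log K}. \tag{1}$$

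*(b) If $d_I\ge3.2$, then for every rational $\alpha<1$ and all $0<r_1<r_2$,*
$$\liminf_{g\to\infty}\ \rho_g\big(r_1g^\alpha\le|z|\le r_2g^\alpha\big)>0. \tag{2}$$
*In particular, $\nu$ has an atom at every rational $\alpha<1$.*

*(c) If $(1-f)\mu_{\min}\ge20\log(4\mu_{\max})$, then (b) applies and $\nu(\mathbb Q\cup\{-\infty\})=1$.*

Part (b) covers the connectivity simulated in [2], where $\mu_E=\mu_I=8$ and $f=0.6$. It shows that strengthening inhibition makes a positive fraction of the eigenvalues *shrink* like $g^{-k}$, for every integer $k\ge1$. Under the condition of (c), inequality (1) shows that the origin and finitely many rings of bounded logarithmic width carry all but an arbitrarily small part of the spectrum, uniformly in $g$.

We prove (b) below. Parts (a) and (c) are proved in the supplemental information, where the convergence at fixed $g$ is obtained by adapting the method of [5].

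We start from the Hermitian matrix
$$H=\begin{pmatrix}0&J-z\\ J^\dagger-\bar z&0\end{pmatrix},\qquad t=|z|^2>0 .$$
Its graph has an input node (row) and an output node (column) for each neuron, joined by an internal edge of squared weight $t$. This graph converges locally to a Poisson tree. We use the standard consequences of local convergence ([7]; see Secs. 2–4 of [6] for the directed setting). The singular value distribution of $J-z$ converges in probability to a law $\sigma_z$ depending only on $|z|$, which is determined by the resolvent of the tree. The diagonal entries $\mathrm iR_i$ of $(H-\mathrm i\eta)^{-1}$ on the tree satisfy
$$R_i^{-1}=\eta+\sum_j|H_{ij}|^2R_{j\to i}, \tag{3}$$
where $R_{j\to i}>0$ is the same quantity at $j$ with the edge $ij$ removed.

We call the terms of (3), including $\eta$, the *weights* $m_k$ at node $i$, and we call $x_k=m_kR_i$ their *shares*. An edge has the same share at both ends, and
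$$x_{ij}(1-x_{ij})=|H_{ij}|^2R_iR_j. \tag{4}$$
Put $U_\eta=\frac12\int\log(s^2+\eta^2)\,d\sigma_z(s)$. Differentiating $\log\det(H-\mathrm i\eta)$ shows that $F_\eta=\partial U_\eta/\partial\log|z|$ is the mean share of an internal edge.

As $\eta\downarrow0$, $U_\eta$ decreases to $U=\int\log s\,d\sigma_z$. Section S1 shows that $U$ is finite and is the logarithmic potential of $\rho_g$. Thus $\rho_g(|z|\le r)$ is the right derivative of $U$ in $\log r$.

We now bound the density from below. A dot denotes $\partial/\partial\log t$, and $\hat m=\dot m/m$. The positivity in the next lemma is the concavity of the Bethe entropy of matchings, due to Vontobel [8].

**Lemma 1.** *There are quantities $Q\ge0$ attached to the nodes such that*
$$\dot F_\eta\ge\tfrac12\,\mathbb E\,[Q_{\rm in}+Q_{\rm out}],\qquad Q\ge x_jx_kx_l\,(\hat m_j-\hat m_k)^2. \tag{5}$$
*Here "in" and "out" are the nodes of a typical neuron, and $j,k,l$ index any three distinct terms of (3).*

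*Proof.* The resolvent identity gives $|\hat R|\le|z|/\eta$ for every full or cavity entry, so all the sums below are integrable. Take the logarithmic derivative of (4) and multiply by $\dot x_{ij}$:
$$\dot x_{ij}^2\Big(\frac1{x_{ij}}-\frac1{1-x_{ij}}\Big)=\dot x_{ij}\mathbf 1_{\{ij\text{ internal}\}}+\dot x_{ij}(\hat R_i+\hat R_j).$$
The shares at a node sum to one, so $\hat R_i\sum_j\dot x_{ij}=-\eta R_i\hat R_i^2=-\dot x_0^2/x_0$, where $x_0=\eta R_i$. Average over the edges and regroup by nodes, as the mass transport principle for local limits allows. This gives the first inequality with
$$Q=\sum_k\dot x_k^2\Big(\frac1{x_k}-\frac1{1-x_k}\Big).$$

Write $\dot x_k=x_kh_k$, so that $\sum x_kh_k=0$ and $h_j-h_k=\hat m_j-\hat m_k$. For each $l$,
$$\sum_{j<k;\ j,k\ne l}x_jx_k(h_j-h_k)^2=(1-x_l)\sum_kx_kh_k^2-x_lh_l^2 .$$
Multiplying by $x_l/(1-x_l)$ and summing over $l$ turns the right side into $Q$. This proves the remaining claims. ∎

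We next write the recursion in terms of neurons. A synapse $u\to v$ carries a forward message $a=w_u^2R_{u^{\rm out}\to v^{\rm in}}$ and a backward message $b=R_{v^{\rm in}\to u^{\rm out}}$. Put $\omega_\tau=w_\tau^2/t$. By (3), a neuron of type $\tau$ sends
$$a=\frac1{Y_\tau+1/(\omega_\tau X)},\qquad b=\frac1{X+1/(\omega_\tau Y_\tau)}, \tag{6}$$
where, summing over its other synapses,
$$X=\eta+\sum_{\rm inputs}a,\qquad Y_\tau=\eta/w_\tau^2+\sum_{\rm outputs}b .$$
These two sums are independent. They contain Poisson numbers of independent messages, with means $d$ and $\mu_\tau$. The weights at an input node are $\eta$, the incoming $a$'s and $1/(\omega_\tau Y_\tau)$. At an output node they are proportional to $\eta/w_\tau^2$, the incoming $b$'s and $1/(\omega_\tau X)$.

Since $U$ is finite, $\sigma_z$ has no atom at zero, so $\mathbb E\,\eta R_i\to0$ as $\eta\to0$. At the output node of a neuron without outputs, $\eta R_i=\eta X/(\eta X+t)$. Hence $\eta X\to0$ in probability. Neurons without inputs show in the same way that $\eta Y_\tau\to0$.

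Fix a rational $\alpha<1$. The functions $U_\eta$ are convex in $\log t$, so Fatou's lemma gives
$$\rho_g(t_1\le|z|^2\le t_2)\ge\int_{t_1}^{t_2}\liminf_{\eta\to0}\dot F_\eta\,\frac{dt}t .$$
If (2) fails, a second use of Fatou's lemma gives a fixed $r$ and a sequence of pairs $(g,\eta)$ with
$$g\to\infty,\qquad t=r^2g^{2\alpha},\qquad\dot F_\eta\to0. \tag{7}$$
We may take $\eta$ so small that $g^K\eta X$ and $g^K\eta Y_\tau$ tend to zero in probability for every $K$. All limits below are taken along this sequence or its subsequences. Note that $\omega:=\omega_I$ grows like a positive power of $g$.

Call a sequence $\theta>0$ *central* if $\mathbb P(X>\theta)$ and $\mathbb P(Y_I>1/\theta)$ are both bounded away from zero. By the choice of $\eta$, this implies
$$\zeta:=\eta\theta+\eta/\theta=o(g^{-K})\quad\text{for every }K. \tag{8}$$
An inhibitory neuron with $X>\theta$ and no other output eventually sends $a\ge\omega\theta/2$. By iteration, the first condition of centrality survives multiplication of $\theta$ by $g^{O(1)}$. So does the second, by the same argument for $b$.

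Centrality allows the messages to be spread thinly over many orders of magnitude. The next lemma shows that a positive fraction of them lock onto a single one.

**Lemma 2.** *If $d_I\ge3.2$, then along a subsequence there are a central $\theta$ and a constant $C$ such that the events*
$$\{\theta/C\le a\le C\theta\},\qquad\{\theta/C\le1/b\le C\theta\}$$
*have probabilities bounded away from zero.*

*Proof.* It suffices to obtain one of the two events. Indeed, an inhibitory neuron with a single other input $a\asymp\theta$ and with $Y_I>1/\theta$ sends $b\asymp1/\theta$, and the converse is similar. Suppose then that both probabilities tend to zero, for every $C$ and every central $\theta$ along any subsequence.

Define
$$A(\theta)=d\,\mathbb P(a>\theta),\qquad B(\theta)=\mu_I\,\mathbb P(b\ge1/\theta),$$
and let $A_I$ be the contribution of inhibitory senders to $A$. Every sum in (6) is within a tight random factor of its largest term. By our assumption and (8), such factors do not affect probabilities at central levels. Up to $o(1)$, we therefore have $\mathbb P(X\le\theta)=e^{-A(\theta)}$, $\mathbb P(Y_I<1/\theta)=e^{-B(\theta)}$ and
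$$\begin{aligned}A_I(\theta)&=d_I\,e^{-B(\theta)}\big(1-e^{-A(\theta/\omega)}\big),\\ B(\theta)&=e^{-A(\theta)}\big[d_I\big(1-e^{-B(\omega\theta)}\big)+B_*(\theta)\big].\end{aligned}\tag{9}$$
Here $B_*(\theta)=f\mu_I\mathbb P(\omega_EY_E\ge1/\theta)$ is nonnegative and nondecreasing, and $A-A_I$ is nonincreasing.

Let $\theta_1$ be the first level at which $B\ge1$. Then $\mathbb P(Y_I>1/\theta_1)\ge1-1/e$. An inhibitory neuron with $X\le\theta_1/4$ and $Y_I>1/\theta_1$ sends $b\ge2/\theta_1$ once $\omega\ge4$. Thus
$$1>B(\theta_1/2)\ge d_I(1-1/e)\,\mathbb P(X\le\theta_1/4).$$
It follows that $\mathbb P(X>\theta_1/4)\ge1/2$. So $\theta_1$ is central, and our assumption gives $B(\theta_1)\to1$.

Pass to a subsequence on which $(A,B,A_I)$ converges to $(A_1,1,u_1)$ at $\theta_1$ and to $(A_0,B_0,u_0)$ at $\theta_1/\omega$. Put $\kappa=d_Ie^{-A_0-1}$. From (9) and monotonicity,
$$\kappa\le\frac1{e-1},\qquad u_1=\frac{d_I}e-\kappa>0.595,\qquad u_0\ge u_1e^{1-B_0},\qquad 0\le B_0\le1. \tag{10}$$

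Now raise the level from $\theta_1$ until the nondecreasing function $B(\theta)+B(\theta/\omega)-A(\theta)-A(\theta/\omega)$ has first increased by at least $\varepsilon<1/2$. The level $\theta_2$ so reached is central, since $A(\theta_2/2)\ge A(\theta_1)-\varepsilon$ and $A_1\ge\log2$. By our assumption the overshoot tends to zero.

Let $p_1,p_0$ be the decrements of $A$, and $q_1,q_0$ the increments of $B$, at $\theta$ and $\theta/\omega$ respectively, all divided by $\varepsilon$. Take subsequential limits in (9), first in $g$ and then as $\varepsilon\to0$. We obtain four nonnegative numbers of sum one with
$$p_1\ge u_1q_1+\kappa p_0,\qquad q_1\ge p_1,\qquad q_0\ge B_0p_0+\kappa q_1,\qquad p_0\ge u_0q_0 .$$
These inequalities force all four to be positive. Eliminating $p_1$ and $q_0$ gives $(1-u_1)q_1\ge\kappa p_0$ and $(1/u_0-B_0)p_0\ge\kappa q_1$. Hence $u_1<1$ and
$$\kappa^2\le(1-u_1)(1/u_0-B_0).$$
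On the other hand, $\kappa=(d_I/e-1)+(1-u_1)$, so $\kappa^2\ge4(d_I/e-1)(1-u_1)$. Using (10) and convexity in $B_0$,
$$0.708<4\Big(\frac{d_I}e-1\Big)\le\frac{e^{B_0-1}}{u_1}-B_0\le\max\Big(\frac1{eu_1},\frac1{u_1}-1\Big)<0.681,$$
a contradiction. ∎

We can now use the rationality of $\alpha$. Let $\mathcal W$ be the event $\theta/C\le a\le C\theta$ of Lemma 2. We will send a locked message through two chains of neurons with comparable gains and different lengths.

We first need a rough bound on $\hat a$. Consider an inhibitory neuron with exactly one input, satisfying $\mathcal W$, and exactly one output, with $b\asymp1/\theta$. By (5),
$$Q_{\rm in}\ge g^{-O(1)}\frac\eta\theta\,\hat a^2,\qquad Q_{\rm out}\ge g^{-O(1)}\eta\theta\,(1-\hat X)^2,\qquad\hat X=\frac{a\hat a}{\eta+a}.$$
Since $\dot F_\eta$ is bounded, $\zeta\,\mathbb E[\hat a^2;\mathcal W]\le g^{O(1)}$. By (8), conditionally on $\mathcal W$,
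$$g^K\zeta\hat a\to0\quad\text{in probability, for every }K. \tag{11}$$

Call a neuron with one input and one output a *relay*. It maps $a$ to $[\eta/w^2+t/(w^2(\eta+a))]^{-1}$. By (8) and (11), a fixed chain of $l$ relays, $k$ of them inhibitory, maps a message satisfying $\mathcal W$ to a message $a_*$ with
$$a_*=g^{2k}t^{-l}a\,(1+o(1)),\qquad\hat a_*=\hat a-l+o_{\mathbb P}(1). \tag{12}$$

Write $\alpha=p/q$ with $q\ge1$, and choose two chains as follows.

- If $p\ge0$, chain 1 is empty and chain 2 has $q$ relays, $p$ of them inhibitory.
- If $p<0$, chain 1 has $|p|$ inhibitory relays and chain 2 has $|p|+q$ excitatory relays.

In both cases the lengths differ by $q$, while the gains $g^{2k}t^{-l}$ have the constant ratio $r^{-2q}$. Let $\theta'$ be $\theta$ times the gain of chain 1. It is central.

For $j=1,2$, consider an inhibitory neuron with $Y_I>1/\theta'$ and exactly three inputs. The first arrives through chain $j$ and the other two through copies of chain 1. The chains are fed by independent messages $a,a',a''$ satisfying $\mathcal W$. This configuration has probability bounded away from zero, and on it the shares of the three inputs are bounded away from zero. By (5) and (7), the logarithmic derivatives of the first two inputs differ by $o_{\mathbb P}(1)$.

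In view of (12), the case $j=1$ gives $\hat a-\hat a'\to0$, and the case $j=2$ gives $\hat a-\hat a'\to q$. Both statements concern two independent messages conditioned on $\mathcal W$, so they are incompatible. This rules out (7) and proves (b). ∎

The rings thus arise when pathways of different lengths compete on equal terms, and two such pathways can have comparable gains only at rational exponents. The locking resembles the pinning behind the devil's staircase of the Frenkel–Kontorova model [9]. It requires the messages to occupy many orders of magnitude, information that is lost when they are replaced by their means. The numerical constants in the theorem are not optimized. We do not know whether all the rings persist down to the percolation threshold $d=1$, or whether $\nu$ can charge the irrationals when the condition of (c) fails.

---

# Supplemental information

## S1. Convergence of the spectrum at fixed coupling strength

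Fix $g$ and $z\ne0$, assume $d>1$, and put $M=J-z$. Singular values $s_j$ are listed in increasing order, and "whp" means with probability tending to one.

*Random phases.* Multiply the synaptic weights by arbitrary phases. These can be gauged away on tree neighborhoods, and neurons of large degree form a perturbation of small rank. The asymptotic singular value counts of $M$, and of its principal submatrices, are therefore unchanged.

The determinant is affine in each phase factor. For independent uniform phases, Jensen's formula applied to one variable at a time gives
$$\mathbb E_{\rm phases}\log|\det M|\ge\log(\text{largest modulus of a monomial of }\det M). \tag{13}$$
For a principal submatrix of size $n$, one monomial is $(-z)^n$. Also $\sum s_j^2=O(N)$ whp. It follows that $U(z)\ge\log|z|$. It also follows that for each $\delta>0$ there is $s_*\in(0,1)$ such that, whp,
$$\text{every principal submatrix has at most }\delta N\text{ singular values below }s_*. \tag{14}$$

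Now exclude the countably many $z$ that are eigenvalues of finite matrices with entries in $\{0,1,-g\}$. We prove that for every $\gamma>0$ there is $s_*\in(0,1)$ with
$$\limsup_N\ \mathbb P\Big(\sum_j\log_+(s_*/s_j(M))>\gamma N\Big)\le\gamma. \tag{15}$$
This makes the logarithm uniformly integrable in probability, so $N^{-1}\log|\det M|\to U(z)$. By the Hermitization lemma [10, Lemma 4.3], convergence of the singular value laws and this uniform integrability, for almost every $z$, imply convergence of the eigenvalue distribution to the law with potential $U$.

The strategy for (15), based on unique neighbors and a sliding window of singular values, is that of [5]. Set aside a reserve of $\lfloor\varepsilon N\rfloor$ inhibitory neurons and call the remaining set $V_0$. Put $\lambda(j)=\log(eN/j)$.

*Expansion.* There are constants $\beta,c,C>0$ such that, if $\varepsilon\le\beta/2$, the following hold whp for $M$ and for $M^T$.

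- (E1) Any $j$ rows contain at most $Cj\lambda(j)$ nonzero entries.
- (E2) If $v$ is supported on a set $S$ of size $j\le\beta N$ and $|v_u|\ge1$ on $S$, then at least $j/\lambda(j)^2$ coordinates of $Mv$ in $S\cup V_0$ have modulus at least $c/\lambda(j)$.

Property (E1) follows from a Chernoff bound and a union bound. In (E2), a coordinate qualifies if it lies in $S$ and has no input from $S$, or lies in $V_0\setminus S$ and has exactly one input from $S$. These two counts are independent. Let $\bar\mu$ be the average of $\mu_\tau$ over $S$.

The first count is below $j/\lambda^2$ with probability at most $(\bar\mu j/N)^je^{Cj/\lambda}$. The second has mean $\bar\mu j(1-O(\beta))$. By a Chernoff bound, it is below $j/\lambda^2$ with probability at most $e^{-\bar\mu j+C(\beta+1/\lambda)j}$. The expected number of bad sets of size $j$ is thus at most
$$e^{C(\beta+1/\lambda)j}\ \mathbb E_S\big[(\bar\mu e^{1-\bar\mu})^j\big],$$
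with $S$ uniform. We have $xe^{1-x}\le1$, with equality only at $x=1$, and $\bar\mu$ concentrates exponentially around $d>1$. For small $\beta$ the bound is therefore $O(e^{-cj})$. For $M^T$, the same computation, with $\sum_S\prod_{u\in S}\mu_u\le(\sum_u\mu_u)^j/j!$, gives $(de^{1-d})^j$ in place of the expectation.

This proves (E2) for $j\ge j_0$, whenever $j_0\to\infty$. For $j<j_0$, the block $M_{SS}$ belongs to a finite list of invertible matrices. If $j_0$ grows slowly enough, this supplies the single coordinate required.

Both properties pass to principal submatrices containing $V_0$. We call a matrix *expanding* if it and its transpose have them.

*Spreading.* An expanding matrix has the following property, with $\ell(j)=C\lambda(j)^5$ and $C$ large.

- (S) Suppose $v$ has $j$ coordinates of modulus at least $\theta$, and fewer than $j/(2\lambda(j)^2)$ coordinates of $Mv$ exceed $\theta e^{-\ell(j)}$ in modulus. Then $v$ has at least $\beta N$ coordinates of modulus at least $\theta e^{-\ell(j)}$.

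To see this, apply (E2) to the restriction of $v$ to its $j$ largest coordinates. By (E1), at least $j/(4\lambda^2)$ of the rows obtained have both $O(\lambda)$ nonzero entries and a small value of $Mv$. Each must meet a further coordinate of modulus at least $c\theta/\lambda^2$. By (E1) for columns, there are at least $cj/\lambda^3$ such coordinates. Repeating the argument $O(\lambda(j)^4)$ times proves (S).

*Hubs.* Fix a large integer $D$. Define the hub law on subsets of $V_0$ by choosing $D$ distinct uniform candidates and keeping each with probability $1/2$. A given set of size $k\le D$ has probability at most $C_DN^{-k}$ under this law. It has probability at least $c_DN^{-k}$ of being the input set, or the output set, in $V_0$ of a reserved neuron.

We may therefore generate the network by marking reserved neurons independently with a probability $\pi_D>0$, and giving the marked ones independent input and output sets in $V_0$ with the hub law. A *hub* is a marked neuron with no synapse inside the reserve. Their number $h$ is at least $c_D\varepsilon N$ whp.

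Condition on everything except the neighborhoods of the hubs, and add the hubs one at a time. This gives matrices $M_0,\dots,M_h=M$. Let $x$ be a new row or column, without its diagonal entry. If a fixed vector $v$ has $\beta N$ coordinates of modulus at least $\theta$, then
$$\sup_{y\in\mathbb C}\mathbb P(|x\cdot v-y|\le\theta)\le C/\sqrt D. \tag{16}$$
Indeed, at least $\beta D/4$ candidates hit these coordinates except with probability $O(1/D)$. The Erdős–Littlewood–Offord inequality then applies to the real or the imaginary part.

Suppose now that $M_n$ is expanding, and that $\|M_nv\|\le e^{-2\ell(j)}\|v\|$ on a space $E$ of dimension $k\ge1$, where $j=\lceil k/2\rceil$. Then the linear form $x$ satisfies
$$\mathbb P\big(\|x|_E\|<e^{-2\ell(j)}\big)\le C/\sqrt D. \tag{17}$$
To prove this, note that an extreme point of the $\ell^\infty$ unit ball of an $m$-dimensional subspace has at least $m$ coordinates of modulus one. So $E$ contains $j$ orthonormal vectors, each with $j$ coordinates of modulus at least $N^{-1/2}$. Property (S) applies to each, because $Ne^{-2\ell(j)}<j/(2\lambda(j)^2)$. By (16) and Markov's inequality, with probability $1-C/\sqrt D$ at least half of them satisfy $|x\cdot v|\ge N^{-1/2}e^{-\ell(j)}$. This gives (17).

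*The window.* For a matrix $G$, let $s_j^2$ be the eigenvalues of $G^\dagger G$, let $E_k$ be the span of the first $k$ eigenvectors, and put
$$\Lambda_k(G)=\sum_{j>k}\log_+(s_*/s_j).$$
If $G'$ is obtained by appending a row $x$, then $\Lambda_k(G')\le\Lambda_k(G)$. Moreover, for $k\ge1$,
$$\Lambda_{k-1}(G')\le\Lambda_k(G)+\log_+\frac{\sqrt{1+\|x\|^2}}{\max(s_k,\|x|_{E_k}\|)}. \tag{18}$$
The bound with $s_k$ follows from monotonicity. For the other, lower the eigenvalues of $G^\dagger G$ to $0$ for $j\le k$ and to $\min(s_j,s_*)^2$ for $j>k$, and then add $x^\dagger x$. The nonzero eigenvalues of the result have product $\|x|_{E_k}\|^2\prod_{j>k}\min(s_j,s_*)^2$. At most one exceeds $s_*^2$, and that one is at most $1+\|x\|^2$. This proves (18).

Adding a hub takes $M_n$ to $G=[M_n\ \ \xi]$ and then appends a row $(x,-z)$. Since $\Lambda_{k+1}(G)=\Lambda_k(G^T)$, we always have $\Lambda_{k+1}(M_{n+1})\le\Lambda_k(M_n)$. Put $k'=\max(k,1)$. If $M_n$ is expanding, we claim that with conditional probability at least $1-C/\sqrt D$,
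$$\Lambda_{k'-1}(M_{n+1})\le\Lambda_k(M_n)+C_D\lambda(k')^5. \tag{19}$$

First, $\Lambda_{k'}(G)$ obeys a bound of this form. This is automatic for $k=0$. For $k\ge1$, apply (18) to $M_n^T$: either $s_k$ is large enough, or (17) applies. For the new row with $k'\ge2$, argue in the same way, applying (17) to a $(k'-1)$-dimensional space of vectors in $E_{k'}$ whose last coordinate vanishes.

For the new row with $k'=1$, take a unit kernel vector $(v,y)$ of $G$, so that $M_nv=-y\xi$. We need $|x\cdot v-zy|\ge e^{-C_D\lambda(1)^5}$. If $|y|\le e^{-3\ell(1)}$, this follows from (S) with $j=1$ and (16). Otherwise put $\theta=|zy|/(2gD)$. There are two cases.

- Fewer than $N/D^2$ coordinates of $v$ reach $\theta$ in modulus. Then the row misses them with probability $1-O(1/D)$, in which case $|x\cdot v-zy|\ge|zy|/2$.
- At least $N/D^2$ coordinates reach $\theta$. Then (S) applies, since $M_nv$ has at most $D$ nonzero coordinates, and (16) concludes.

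This proves (19).

Start from $k_0=\lfloor h/4\rfloor$. By (14), we can choose $s_*$ so that $\Lambda_{k_0}(M_0)=0$ whp. Call step $n$ a success if (19) holds with $k=k_n$, or if $M_n$ is not expanding. Set
$$k_{n+1}=\max\big(k_n\mp1,\ \lfloor(h-n-1)/4\rfloor\big),$$
with the minus sign on a success. If $k_h>0$, consider the last time $h-m$ at which $k_{h-m}=\lfloor m/4\rfloor$. More than $3m/8$ of the final $m$ steps must have failed. Hence
$$\mathbb P(k_h>0)\le\sum_{m\ge1}2^m(C/\sqrt D)^{3m/8}\le\gamma$$
for large $D$. If $k_h=0$ and $M$ is expanding, summing (19) gives $\Lambda_0(M)\le C_D\,\varepsilon\log^5(1/\varepsilon)N$. Choosing $D$, then $\varepsilon$, then $s_*$ proves (15).

## S2. Exponents and families of cycles

The relation between eigenvalue exponents and optimal assignment is classical for a fixed matrix with generic coefficients [11]. We need it for our fixed weights, in the limit of large $N$. Put $c_v=\mathbf 1_{\{v\text{ inhibitory}\}}-\alpha$ and
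$$W_N(\alpha)=\max_{\mathcal C}\sum_{v\in\mathcal C}c_v,$$
where $\mathcal C$ ranges over the families of disjoint directed cycles, including the empty family.

The monomials of $\det(J-z)$ are indexed by these families. At $|z|=g^\alpha$, the largest has modulus $g^{\alpha N+W_N(\alpha)}$. Their number is at most $2^{\#\text{synapses}}\le e^{dN}$ whp. Choose the argument of $z$ outside the exceptional set of S1. The convergence of $N^{-1}\log|\det M|$ gives the first inequality below. The second follows from (13), by comparison with $U_\eta$ for arbitrarily small $\eta$:
$$U(g^\alpha)-d-o_{\mathbb P}(1)\le\big(\alpha+W_N(\alpha)/N\big)\log g\le U(g^\alpha)+o_{\mathbb P}(1).$$

Since $W_N$ does not depend on $g$, and $g$ is arbitrary, $\alpha+W_N(\alpha)/N$ converges in probability to a deterministic $\Phi(\alpha)$, with
$$0\le U(g^\alpha)-\Phi(\alpha)\log g\le d. \tag{20}$$
The function $\Phi$ is convex, has slopes in $[0,1]$, and equals $\alpha$ for $\alpha\ge1$. Define $\nu([-\infty,\alpha])=\Phi'_+(\alpha)$.

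By (20), the convex functions $U(g^\alpha)/\log g$ converge to $\Phi$ and have the same slope as $\Phi$ at $-\infty$. This gives the convergence to $\nu$ and the identity in (1). Comparing derivatives with chords gives
$$\rho_g(|z|\le Kg^\alpha)\ge\Phi'_+(\alpha)-\frac d{\log K},\qquad\rho_g(|z|<g^\alpha/K)\le\Phi'_-(\alpha)+\frac d{\log K}.$$
This completes the proof of (a).

## S3. Completeness of the staircase at high connectivity

We show that $W_N$ splits into small optimization problems, in a way that does not depend on $\alpha$. Put $\varepsilon=(1-f)/10$. The hypothesis of (c) reads $\varepsilon\mu_{\min}\ge2\log(4\mu_{\max})$. Since $\mu_{\max}>1$, it implies $d_I\ge27$, and then $\varepsilon\mu_{\max}\ge9$.

*Typical networks.* Whp, any set of more than $\varepsilon N$ neurons sends a synapse to any other such set. This follows from a union bound, because $\varepsilon\mu_{\min}>2\log(e/\varepsilon)$.

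Call a set $S$ *thin* if it is connected when directions are ignored, has size $m\le5\varepsilon N$, and contains $m/5$ or more neurons that all lack inhibitory targets outside $S$, or all lack inhibitory sources outside $S$. Counting spanning trees, the expected number of thin sets of size $m$ is at most
$$\binom Nm m^{m-2}\Big(\frac{2\mu_{\max}}N\Big)^{m-1}2^{m+1}e^{-\varepsilon\mu_{\min}m}\le N\Big(\frac e{4\mu_{\max}}\Big)^m\le N\Big(\frac\varepsilon{10}\Big)^m .$$
By Markov's inequality, with probability at least $3/4$,
$$\sum_{S\text{ thin}}|S|\,2^{|S|}\le\varepsilon N. \tag{21}$$

The limit $\Phi$ is deterministic and $W_N/N$ is 1-Lipschitz. We can therefore fix a sequence of networks that has both properties above, has $\sum_v\deg(v)^2=O(N)$, and satisfies $\alpha+W_N/N\to\Phi$ for all $\alpha$.

*Clusters.* We adapt the notion of a crown from matching theory. A set $V$ is an *out-crown* if its inhibitory targets outside $V$ can be matched along synapses to distinct sources in $V$. *In-crowns* are defined by reversing directions.

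A union $V\cup V'$ of out-crowns is an out-crown. Use the matching of $V$ for the targets of $V$. Any other target has its partner in $V'\setminus V$. The same argument applies to in-crowns.

Let $Z^+$ and $Z^-$ be the unions of all out-crowns and all in-crowns, respectively, of size at most $\varepsilon N$. If we add to such an out-crown its inhibitory targets, every connected component of the resulting set is thin. The same holds for in-crowns with their sources. By (21), $Z^\pm$ are therefore crowns of size at most $\varepsilon N$.

Call a synapse *soft* if it leaves $Z^+$ or enters $Z^-$. The *clusters* are the connected components of the graph of soft synapses, including isolated neurons.

Let $T$ be a cluster with more than one neuron, and let $V$ be the larger of $T\cap Z^+$ and $T\cap Z^-$, say the first. The set $T\cap(Z^+\cup Z^-)$ touches every soft synapse of $T$. It can thus be connected within $T$ by at most doubling its size, giving at most $4|V|$ neurons. The inhibitory targets of $V$ outside $V$ lie in $T\setminus Z^+$ and are matched into $V$, so there are at most $|V|$ of them. Adding these gives a thin set $S_T\subset T$, and every neuron of $T$ belongs or is adjacent to $S_T$.

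If $|T|>L(L+1)$, then either $|S_T|>L$ or $S_T$ contains a neuron of degree greater than $L$. The sets $S_T$ are disjoint. By (21) and the degree bound, those coming from such clusters have total size $O(N/L)$. The Cauchy–Schwarz inequality then gives
$$\sum_{|T|>L(L+1)}|T|=O(N/\sqrt L). \tag{22}$$

*Duality.* Fix $\alpha<1$. For real numbers $\phi_{uv}$ on the synapses, put
$$\mathcal E(\phi)=\sum_v\Big(c_v+\max_{u:\,u\to v}\phi_{uv}-\min_{u:\,v\to u}\phi_{vu}\Big)_+ ,$$
where a neuron with no input or no output contributes zero. Summing along cycles shows that $W_N\le\mathcal E(\phi)$.

Duality for the assignment problem provides numbers $p_v,q_v$ such that
$$q_u\le p_v\ \text{ whenever }u\to v,\qquad q_v\le p_v+c_v,\qquad W_N=\sum_v(c_v+p_v-q_v).$$
The first inequality is an equality on the synapses of an optimal family $\mathcal C$. The second is an equality for $v\notin\mathcal C$.

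Each set $\{q>s\}$ is an out-crown. Indeed, an inhibitory target $v$ outside this set has $p_v>s\ge q_v$. Since $c_v>0$, it must belong to $\mathcal C$, and its predecessor $u$ has $q_u=p_v>s$. Likewise, each set $\{p<s\}$ is an in-crown.

Take the least $s$ with $|\{q>s\}|\le\varepsilon N$, and shift all the $p_v,q_v$ so that $s=0$. The set $\{q\ge0\}$ has more than $\varepsilon N$ elements and sends no synapse to $\{p<0\}$. The latter therefore has at most $\varepsilon N$ elements. Consequently
$$\{q>0\}\subset Z^+,\qquad\{p<0\}\subset Z^- .$$
We can thus choose $\phi_{uv}\in[q_u,p_v]$ with $\phi_{uv}=0$ on every synapse that is not soft. This choice gives $\mathcal E(\phi)=W_N$. Hence, for all $\alpha<1$,
$$W_N(\alpha)=\sum_TW_T(\alpha),$$
where $W_T$ is the minimum of the terms $v\in T$ of $\mathcal E$ over the soft synapses of $T$, with $\phi=0$ on the synapses that are not soft.

Each $W_T$ is the value of a linear program with integer coefficients and parameter $\alpha$. It is convex, $|T|$-Lipschitz and piecewise linear, with finitely many breakpoints, all rational. It depends only on the types in $T$, on its soft synapses, and on which of its neurons have an input or an output that is not soft. The clusters of size at most $L(L+1)$ therefore have all their breakpoints in a finite set $\mathcal Q_L\subset\mathbb Q$ independent of $N$.

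By (22), the measure $W_N''/N$ gives mass $O(L^{-1/2})$ to the open set $(-\infty,1)\setminus\mathcal Q_L$. This bound passes to the limit $\Phi''$, which is the restriction of $\nu$ to the real line. Letting $L\to\infty$ shows that $\nu$ gives no mass to the irrational numbers, which proves (c). ∎
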